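\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\pred}{\widehat{y}}
\newcommand{\igw}{\textsf{IGW}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Top-$k$ Contextual Bandits: A Telescoping Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the top-$k$ contextual bandit problem, a learner picks $k$ of $A$ arms in each round and sees some of their rewards. Sen et al.\ (2021) proved that Inverse Gap Weighting, with offline least squares over a class $\cF$, has regret $O(k\sqrt{(A-k+1)T\log(|\cF|T)})$. We give a short, self-contained proof for the same algorithm and parameters. Earlier analyses of this method show, epoch after epoch, that the true and estimated regrets of every policy bound each other. Our proof has no such step. We compare each epoch with a single vector, a discounted average of the learner's own later plays and the optimal play. With this choice all inverse-probability terms cancel in a telescoping sum. The same calculation covers misspecified models and any number of exploration slots.
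\end{abstract}

\section{Introduction}

A \emph{contextual bandit} learner repeatedly sees a context, acts, and is told only about the action it took. In the \emph{top-$k$} version an action is a set of $k$ arms, such as the products shown on one page, and its reward is the sum of their rewards. \citet{sen2021} proposed a simple algorithm for this problem. It refits a least-squares model whenever the number of rounds doubles, plays the $k-1$ arms with the best predictions, and draws one more arm by Inverse Gap Weighting (\igw). Their main theorem is a regret bound of order $\sqrt T$.

The difficulty in the analysis is a change of distribution. The model used in an epoch is known to be accurate on the arms played \emph{before} that epoch, while regret depends on the arms played \emph{during} it and on the optimal arms. The usual remedy is an induction that carries two inequalities, for all policies at once, from one epoch to the next. We show that one well-chosen comparator per epoch is enough.

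The \textbf{contributions} of this paper are the following.
\begin{itemize}
\item We reprove the top-$k$ regret bound (Theorem~\ref{thm:main}) from a coordinatewise inequality for \igw\ (Lemma~\ref{lem:igw}), a telescoping sum (Lemma~\ref{lem:tel}), and the standard least-squares bound (Lemma~\ref{lem:reg}). All three are proved in full. The new step is Lemma~\ref{lem:tel}. It is deterministic and holds for arbitrary predictions and arbitrary positive scaling factors.
\item The same proof gives the bound under misspecification (Theorem~\ref{thm:mis}), where we correct the dependence on the feedback probability.
\item \citet{sen2021} analyze one exploration slot and run their experiments with several. Appendix~\ref{app:slots}, which the main proof does not use, extends both theorems to any number of slots.
\end{itemize}

\section{Related Work}

We group the earlier work by its relation to the proof.

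\textbf{Comparing True and Estimated Regret:} \igw\ is due to \citet{abe1999}. \citet{simchi2020} analyzed it with an offline oracle for $k=1$, adapting the induction of \citet{agarwal2014}. \citet{sen2021} extended the induction to all $k$-tuples of non-overlapping strategies. Their proof needs a Cauchy--Schwarz lemma that transfers regression error to each tuple, a rearrangement lemma, and separate arguments for the two directions of the hypothesis. The closest later work is \citet{qin2026a}, who treat a general family of offline-oracle algorithms one context at a time. We also fix the context. Lemma~\ref{lem:igw} is a top-$k$ form of their design criterion, which puts low estimated regret and good coverage into one expression. The central step of their analysis (their Lemma~5) still bounds the true and estimated regrets of every policy by each other in every epoch. That is the step we remove.

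\textbf{Other Algorithms:} \citet{foster2020} analyze \igw\ with an \emph{online} oracle through a per-round AM--GM argument, which we borrow. The change of distribution does not arise in their setting. \citet{xu2020} avoid the induction with a potential argument. Their algorithm is an optimistic one that refits in every round, and their bound has an extra factor $\log T$. \citet{qin2026b} work, as we do, with vectors of inclusion probabilities. They obtain the rate $\widetilde O(\sqrt{kAT\log|\cF|})$ for a different sampling rule, computed from a log-barrier program, and they also give an offline variant. These results do not concern the algorithm studied here.

\textbf{Comparators Built from the Iterates:} \citet{zamani2023} analyze the last iterate of the subgradient method by comparing it with convex combinations of the iterates and a minimizer. Our comparators are of the same kind, but are built backwards in time. We are not aware of an earlier use of this device for contextual bandits.

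\section{Top-$k$ Contextual Bandits with Offline Regression}

\subsection{The Problem}

We use the model of \citet{sen2021}. The pairs $(x_t,r_t)\in\cX\times[0,1]^A$ are i.i.d. In round $t$ the learner sees $x_t$, chooses a set $\cA_t\subseteq[A]$ of $k$ arms, and observes $r_t(a)$ for $a$ in a random subset $\Phi_t\subseteq\cA_t$. The learner knows a finite class $\cF$ of functions $\cX\times[A]\to[0,1]$. We write $\cH_t$ for the history of the first $t$ rounds.

\begin{assumption}[$\epsilon$-Realizability]\label{as:real}
Some $f^*\in\cF$ satisfies $|\E[r_t(a)\mid x_t=x]-f^*(x,a)|\le\epsilon$ for all $x$ and $a$. The case $\epsilon=0$ is called realizability.
\end{assumption}

\begin{assumption}[Feedback]\label{as:feed}
There is a known $c\in(0,1]$ such that $\PP(a\in\Phi_t\mid x_t,\cA_t,\cH_{t-1})\ge c$ for all $a\in\cA_t$. Given $x_t$ and $\cH_{t-1}$, the pair $(\cA_t,\Phi_t)$ is independent of $r_t$.
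\end{assumption}

\citet{sen2021} state the independence condition in their appendix on regression.

\textbf{Regret.} Let $\cA_t^*$ consist of $k$ arms with the largest values of $f^*(x_t,\cdot)$. The quantity they bound with high probability is
\[
R(T)=\sum_{t=1}^T\E\Big[\sum_{a\in\cA_t^*}f^*(x_t,a)-\sum_{a\in\cA_t}f^*(x_t,a)\;\Big|\;\cH_{t-1}\Big].
\]
Throughout, $T\ge3$ and $\delta\in(0,1)$, and we put
\[
A'=A-k+1,\qquad \Lambda=\log(|\cF|T^3/\delta).
\]

\subsection{The \igw\ Algorithm}\label{sec:alg}

The following is Algorithm~1 of \citet{sen2021} with $r=1$ exploration slot. Epoch $l$ ends at round $N_l=2^l$. The two rounds of epoch~1 may be played arbitrarily. Epoch $l\ge2$ has $n_l=N_{l-1}=2^{l-1}$ rounds. It uses a scaling factor $\gamma_l>0$ and the estimate
\[
\pred_l\in\operatorname*{argmin}_{f\in\cF}\sum_{t\le N_{l-1}}\sum_{a\in\Phi_t}(f(x_t,a)-r_t(a))^2 .
\]
On context $x$, it applies the following rule with $y=\pred_l(x,\cdot)$ and $\gamma=\gamma_l$.
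\begin{quote}
\textbf{Selection rule.} Rank the arms so that $y(a^1)\ge\dots\ge y(a^A)$, breaking ties in a fixed order. Take $a^1,\dots,a^{k-1}$ and draw one more arm. Each arm $a$ ranked after $a^k$ is drawn with probability
\[
\frac{1}{A'+\gamma\,(y(a^k)-y(a))},
\]
and $a^k$ receives the remaining probability, which is at least $1/A'$.
\end{quote}

\subsection{Regret Guarantees}

The main theorem concerns the realizable case.

\begin{theorem}[\citealp{sen2021}, Theorem 1]\label{thm:main}
Let Assumptions~\ref{as:real} and~\ref{as:feed} hold with $\epsilon=0$, and let $\gamma_l=\frac1{32}\sqrt{cA'N_{l-1}/(162\Lambda)}$. With probability at least $1-\delta$,
\[
R(T)=O\Big(k\sqrt{c^{-1}(A-k+1)\,T\log(|\cF|T/\delta)}\Big).
\]
\end{theorem}

Its companion allows misspecification.

\begin{theorem}[cf.\ \citealp{sen2021}, Theorem 2]\label{thm:mis}
Let Assumptions~\ref{as:real} and~\ref{as:feed} hold, and let $\gamma_l=\frac1{32}\sqrt{cA'/(420\Lambda/N_{l-1}+2\epsilon^2)}$. With probability at least $1-\delta$,
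\[
R(T)=O\Big(k\sqrt{c^{-1}(A-k+1)}\,\big(\sqrt{T\log(|\cF|T/\delta)}+\epsilon T\big)\Big).
\]
\end{theorem}

The implied constants are absolute, and the same bounds hold for $\E R(T)$. Appendix~\ref{app:topk} proves the two theorems together.

\begin{remark}
\citet{sen2021} print the $\epsilon T$ term without the factor $c^{-1/2}$. The two statements agree for fixed $c$, but the printed one cannot hold uniformly in $c$. Take $A=2$, $k=1$, deterministic rewards $f^*=(1,0)$, $\cF=\{f^*\}$, $\epsilon=T^{-1/4}$ and $c=\epsilon^2$. Then $\gamma_l\le1/32$, so the worse arm has probability at least $1/3$ and $R(T)\ge(T-2)/3$. The printed bound would be $o(T)$. Theorem~\ref{thm:main} is not affected.
\end{remark}

\section{Discussion}

The proof rests on one observation. Let $p_l$ be the vector of inclusion probabilities in epoch $l$. Against any comparator $q_l$, the estimated regret of \igw\ is small, with a term $\sum_a q_l(a)/p_l(a)$ to spare. Passing from estimated to true rewards costs a term $\sum_a(p_l(a)+q_l(a))/p_{l-1}(a)$. The previous epoch's spare term pays this cost exactly if its comparator is $q_{l-1}=(p_l+q_l)/2$. These comparators are suboptimal, but their total regret is at most a third of the learner's. The selection rule enters only through inequality~\eqref{eq:igw} below, so the proof applies to any rule that satisfies it.

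\appendix

\section{Top-$k$ Analysis by Telescoping}\label{app:topk}

\paragraph{Notation:} Let $\cP=\{q\in[0,1]^A:\sum_aq(a)=k\}$. The \emph{inclusion vector} of $(y,\gamma)$ is the vector $p\in\cP$ in which $p(a)$ is the probability that the selection rule chooses arm $a$. We write $\|v\|_p^2=\sum_ap(a)v(a)^2$.

\begin{lemma}\label{lem:igw}
Let $p$ be the inclusion vector of $(y,\gamma)$. For every $q\in\cP$,
\begin{equation}\label{eq:igw}
\ip{y}{q-p}\le\frac{2kA'}{\gamma}-\frac1\gamma\sum_a\frac{q(a)}{p(a)} .
\end{equation}
\end{lemma}

\begin{proof}
Since $p$ and $q$ have the same sum, we may shift $y$ by a constant so that $y(a^k)=0$. We claim that every arm satisfies
\[
\gamma y(a)\big(q(a)-p(a)\big)+\frac{q(a)}{p(a)}\le A'q(a)+1 .
\]
For the top $k$ arms, $p(a)\ge1/A'$, and the first term is nonpositive because either $y(a)=0$, or $y(a)\ge0$ and $p(a)=1$. For the other arms, $\gamma y(a)=A'-1/p(a)$, so the left side equals $A'q(a)-A'p(a)+1$. Now sum over $a$ and use $A\le kA'$.
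\end{proof}

\begin{lemma}\label{lem:tel}
Let $f,y_2,\dots,y_L\in[0,1]^A$ and $\gamma_2,\dots,\gamma_L>0$ be arbitrary, and let $p_l$ be the inclusion vector of $(y_l,\gamma_l)$. Let $p^*$ be the indicator of $k$ largest coordinates of $f$, and put $\Delta(q)=\ip{f}{p^*-q}$. Then, with $n_l=2^{l-1}$,
\[
\sum_{l=2}^Ln_l\Delta(p_l)\le6k+3\sum_{l=2}^L\frac{n_lkA'}{\gamma_l}+3\sum_{l=2}^{L-1}n_l\gamma_l\|y_{l+1}-f\|_{p_l}^2 .
\]
\end{lemma}

\begin{proof}
Define comparators $q_l\in\cP$ and numbers $V_l\ge0$ by
\[
q_L=p^*,\qquad q_{l-1}=\frac{p_l+q_l}{2},\qquad V_l=\frac1{\gamma_l}\sum_a\frac{q_l(a)}{p_l(a)} .
\]
Lemma~\ref{lem:igw} gives
\begin{equation}\label{eq:one}
\ip{y_l}{q_l-p_l}\le\frac{2kA'}{\gamma_l}-V_l .
\end{equation}
For $l\ge3$, apply $uv\le wu^2+v^2/(4w)$ in each coordinate, with $w=\gamma_{l-1}p_{l-1}(a)$. Since $(q_l(a)-p_l(a))^2\le q_l(a)+p_l(a)=2q_{l-1}(a)$, this gives
\begin{equation}\label{eq:two}
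\ip{f-y_l}{q_l-p_l}\le\gamma_{l-1}\|y_l-f\|_{p_{l-1}}^2+\tfrac12V_{l-1}.
\end{equation}
For $l=2$, bound the left side of \eqref{eq:two} by $2k$.

Add \eqref{eq:one} and \eqref{eq:two}, multiply by $n_l$, and sum over $l$. Because $n_l/2=n_{l-1}$, the $V$ terms telescope to $-n_LV_L\le0$. Hence
\begin{equation}\label{eq:sum}
\sum_{l=2}^Ln_l\big(\Delta(p_l)-\Delta(q_l)\big)\le4k+2\sum_{l=2}^L\frac{n_lkA'}{\gamma_l}+2\sum_{l=2}^{L-1}n_l\gamma_l\|y_{l+1}-f\|_{p_l}^2 .
\end{equation}
Finally, $\Delta$ is affine and $\Delta(p^*)=0$, so $\Delta(q_l)=\sum_{j=l+1}^L2^{l-j}\Delta(p_j)$. As $\Delta(p_j)\ge0$,
\[
\sum_{l=2}^Ln_l\Delta(q_l)=\sum_{j=3}^Ln_j\Delta(p_j)\sum_{l=2}^{j-1}4^{l-j}\le\frac13\sum_{j=2}^Ln_j\Delta(p_j).
\]
The left side of \eqref{eq:sum} is therefore at least $\frac23\sum_ln_l\Delta(p_l)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:mis}]
Let $L=\lceil\log_2T\rceil$ be the last epoch, so that $n_L<T$. Put $\phi_l=\sqrt{(\Lambda/n_l+\epsilon^2)/c}$. In both theorems,
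\[
\frac{\sqrt{A'}}{656\,\phi_l}\le\gamma_l\le\frac{\sqrt{A'}}{45\,\phi_l}.
\]
Let $p_l(x)$ be the inclusion vector of $(\pred_l(x,\cdot),\gamma_l)$. Let $\E_x$ average over a fresh context, with the run of the algorithm held fixed. By Lemma~\ref{lem:reg} below, with probability at least $1-\delta/T^2$,
\begin{equation}\label{eq:reg}
\E_x\|\pred_{l+1}(x,\cdot)-f^*(x,\cdot)\|_{p_l(x)}^2\le64k\phi_l^2\qquad\text{for all }2\le l<L .
\end{equation}

Apply Lemma~\ref{lem:tel} at each $x$, with $f=f^*(x,\cdot)$ and $y_l=\pred_l(x,\cdot)$, and take $\E_x$. A round of epoch $l\ge2$ contributes $\E_x\Delta(p_l(x))\ge0$ to $R(T)$, and epoch~1 contributes at most $2k$. So on the event \eqref{eq:reg},
\begin{align*}
R(T)&\le8k+3\sum_{l=2}^Ln_l\Big(\frac{kA'}{\gamma_l}+64k\gamma_l\phi_l^2\Big)
\le8k+2000\,k\sqrt{A'}\sum_{l=2}^Ln_l\phi_l\\
&\le8k+2000\,k\sqrt{A'/c}\,\big(4\sqrt{T\Lambda}+2\epsilon T\big),
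\end{align*}
where we used $\sum_l\sqrt{n_l}\le4\sqrt T$ and $\sum_ln_l\le2T$. Since $1\le\Lambda\le3\log(|\cF|T/\delta)$, both theorems follow. As $R(T)\le kT$ always, the failure of \eqref{eq:reg} adds at most $k$ to $\E R(T)$.
\end{proof}

\section{The Regression Bound}

This step is standard \citep{agarwal2012}. The moment estimates are those used by \citet{sen2021}. We insert them into a Chernoff bound, so Freedman's inequality is not needed.

\begin{lemma}\label{lem:reg}
Under Assumptions~\ref{as:real} and~\ref{as:feed}, the event \eqref{eq:reg} has probability at least $1-\delta/T^2$.
\end{lemma}

\begin{proof}
Fix $f\in\cF$. Write $\E_t=\E[\,\cdot\mid\cH_{t-1}]$ and $d_t(a)=f(x_t,a)-f^*(x_t,a)$, and set
\[
Z_t=\frac1k\sum_{a\in\Phi_t}d_t(a)^2,\qquad
Y_t=\frac1k\sum_{a\in\Phi_t}\Big[(f(x_t,a)-r_t(a))^2-(f^*(x_t,a)-r_t(a))^2\Big].
\]
Each bracket has absolute value at most $\min\{1,2|d_t(a)|\}$. Thus $|Y_t|\le1$, and $Y_t^2\le4Z_t$ by Cauchy--Schwarz. Each bracket also equals $d_t(a)^2+2d_t(a)(f^*(x_t,a)-r_t(a))$. Its mean given $\cH_{t-1},x_t,\Phi_t$ is therefore at least $d_t(a)^2-2\epsilon|d_t(a)|\ge d_t(a)^2/2-2\epsilon^2$, and so $\E_tY_t\ge\E_tZ_t/2-2\epsilon^2$. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$,
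\[
\E_te^{-Y_t/16}\le1-\frac{\E_tZ_t}{32}+\frac{\epsilon^2}8+\frac{\E_tZ_t}{64}
\le\exp\Big(\frac{\epsilon^2}{8}-\frac{\E_tZ_t}{64}\Big).
\]
By the tower rule, $\exp\sum_{t\le N}(\E_tZ_t/64-Y_t/16-\epsilon^2/8)$ has mean at most $1$. Markov's inequality and a union bound show that, with probability at least $1-|\cF|Te^{-\Lambda}=1-\delta/T^2$,
\[
\sum_{t\le N}\E_tZ_t\le4\sum_{t\le N}Y_t+8N\epsilon^2+64\Lambda\qquad\text{for all }f\in\cF\text{ and }N\le T.
\]
Take $N=N_l=2n_l$. By Assumption~\ref{as:feed}, the rounds of epoch $l$ alone contribute at least $(cn_l/k)\,\E_x\|f(x,\cdot)-f^*(x,\cdot)\|^2_{p_l(x)}$ to the left side. For the least-squares solution $f=\pred_{l+1}$ we have $\sum_{t\le N}Y_t\le0$, so the right side is at most $64cn_l\phi_l^2$.
\end{proof}

\section{Extension to Several Exploration Slots}\label{app:slots}

With $r\in\{1,\dots,k\}$ exploration slots, the algorithm of \citet{sen2021} takes the top $k-r$ arms and then makes $r$ draws without replacement. At each draw, let $B$ be the set of remaining arms and $M=\max_{a\in B}y(a)$. Each $a\in B$ other than the highest ranked is drawn with probability $1/(|B|+\gamma(M-y(a)))$. The highest ranked arm receives the rest, which is at least $1/|B|$.

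\begin{proposition}
For every $r$, the inclusion vector $p$ of this rule satisfies \eqref{eq:igw}. Hence Theorems~\ref{thm:main} and~\ref{thm:mis} hold for every $r$, with the same $\gamma_l$.
\end{proposition}

\begin{proof}
Shift $y$ so that $y(a^k)=0$. Put $g(a)=\max\{-y(a),0\}$, $w(a)=A'+\gamma g(a)$ and $U=\{a^k,\dots,a^A\}$.

We first show that $1/p(a)\le w(a)+1$. This is clear for the top $k-r$ arms. For another arm $a$, consider a draw at which $B\supseteq U\cup\{a\}$. Conditionally on the earlier draws,
\[
\PP(\text{the draw is in }U)\le w(a)\,\PP(\text{the draw is }a).
\]
Indeed, if $B=U$, the right side is at least $1$. Otherwise the highest ranked arm of $B$ is outside $U$. With $D=|B|+\gamma M\ge A'$, the left side is then at most $A'/D$, and the right side is at least $(A'+\gamma g(a))/(D+\gamma g(a))\ge A'/D$. Only $k-1$ arms lie outside $U$, so some draw falls in $U\cup\{a\}$. Summing over the time of the first such draw gives $1\le(w(a)+1)p(a)$.

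Let $\widehat p$ be the indicator of the top $k$ arms. Since $y+g=\max\{y,0\}$, every $q\in\cP$ satisfies
\[
\gamma\ip yq+\sum_a\frac{q(a)}{p(a)}\le k(A'+1)+\gamma\ip{y+g}{q}\le k(A'+1)+\gamma\ip y{\widehat p}.
\]
It remains to show that $\gamma\ip y{\widehat p-p}\le k(A'-1)$. Pair each chosen arm outside the top $k$ with an unchosen arm inside it. The latter was available at every draw, so its score is at most $M$ at every draw. Thus $\ip y{\widehat p-p}$ is at most the expected sum of $M-y(a)$ over the draws $a$ that fall outside the top $k$. In each of the $r\le k$ draws, each of these $A'-1$ arms contributes at most $1/\gamma$ to that expectation.

This proves \eqref{eq:igw}, the only property of the selection rule used in the proofs of the theorems.
\end{proof}

\end{document}
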